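# Reinforcement Learning with Poisson Decision Epochs and Random Latency: A Fourier Characterization of Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Iverson, Wijetunga and Chang showed that episodic Markov decision processes with Poisson decision epochs have minimax regret of order $T^{2/3}$ when rewards and transitions are Lipschitz in time. In their model an action takes effect at the instant it is chosen. We ask what happens when it takes effect after a random latency. For every bounded latency law, with or without the Lipschitz assumption, we determine the minimax regret up to logarithmic factors. It is governed by the measure of the set on which the characteristic function of the latency is large. In particular, sublinear regret is possible with no regularity in time if and only if this function vanishes at infinity. If the learner is told afterwards when each action landed, the measure of the set is replaced by the Fourier energy on it. We prove this second lower bound for every law, match it whenever the law has a uniform component, and show that it can be unattainable otherwise.

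## 1 Introduction

Many controlled systems make decisions when events occur, under conditions that change over the day. Guo et al. (2026) model this by an episodic Markov decision process (MDP) with Poisson decision epochs and time-dependent rewards and transitions. Since no decision time is seen twice, they assume Lipschitz dependence on time and pool nearby observations. They prove that the resulting regret over $T$ episodes, $\widetilde O(T^{2/3})$, has the optimal exponent.

That model has exact timing. In practice a command passes through a network or a queue, so an action chosen at time $h$ meets the conditions of time $h+D$ for a random $D$. Latency is usually treated as an obstacle. But it also averages the environment over time, and so might do the work of the Lipschitz assumption. This raises the following question.

> *For which latency laws can smoothness in time be dropped, and how does the minimax regret depend on the law?*

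One might guess that the latency must have a density, or that having no atoms is enough. Both guesses are wrong. The answer depends on the characteristic function $\hat\mu(\xi)=\mathbb E e^{i\xi D}$. Related work, including the techniques we borrow, is discussed in Appendix A.

**Our Contributions.** All results hold both for a fixed number of jumps and for a fixed time budget.

First, when landing times are hidden, we determine the minimax regret for every bounded latency law, up to logarithmic factors (Theorems 1 and 3). The constants are uniform over laws. Zero latency recovers the rate $T^{2/3}$.

Second, we show that smoothness can be dropped exactly when $\hat\mu(\xi)\to0$ as $|\xi|\to\infty$ (Corollary 1). For example, the Cantor law with ratio $1/3$ then forces linear regret, while the thinner Cantor law with ratio $3/10$ permits sublinear regret.

Third, we quantify the value of time stamps that reveal each landing time after the fact (Theorems 2 and 3). The bounds match whenever the law has a uniform component. Theorem 4 shows that this hypothesis cannot simply be removed.

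The table gives the resulting exponents of $T$ in some examples.

| Latency | Measurable, hidden | Measurable, stamped | Lipschitz, hidden | Lipschitz, stamped |
|---|---|---|---|---|
| Has an atom (e.g. $D=0$) | $1$ | $1$ | $2/3$ | $2/3$ |
| $\mathbb P(D\le s)=s^\alpha$, $0<\alpha<1$ | $\frac{1+\alpha}{1+2\alpha}$ | $\max\{\frac12,1-\alpha\}$ | $\frac{2+\alpha}{3+2\alpha}$ | $\max\{\frac12,\frac{2-\alpha}3\}$ |
| Uniform on $[0,1]$ | $2/3$ | $1/2$ | $3/5$ | $1/2$ |

## 2 Preliminary and Problem Statement

There are $S\ge1$ states, $A\ge2$ actions and $T\ge2$ episodes. We write $z=(x,a)$ for a state-action pair.

Requests arrive as a Poisson process of rate $\lambda$. Each accepted request is a decision epoch and is followed by a pause of length $\Delta\in[0,1]$, during which arrivals are ignored. Thus $h_1$ and the gaps $h_{n+1}-h_n-\Delta$ are independent $\mathrm{Exp}(\lambda)$ variables. An episode consists of the first $H$ epochs (*fixed-jump*) or of all epochs in $[0,H]$ (*fixed-time*).

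The initial state $x_1$ is fixed. At epoch $h_n$ the learner sees $x_n$ and chooses $a_n$. The action lands at time
$$u_n=h_n+D_n,$$
where $D_n$ is a fresh draw from a law $\mu$ on $[0,1]$, independent of the epochs. The learner receives a reward in $[0,1]$ with mean $r_{u_n}(x_n,a_n)$, and $x_{n+1}\sim P_{u_n}(\cdot\mid x_n,a_n)$. Only the reward laws and $P$ are unknown.

With *hidden* feedback the learner observes epochs, states and rewards. With *stamped* feedback it also observes $u_n$ after acting.

Taking $\Delta=1$ makes every action land before the next epoch. Taking $\Delta=0$ and $\mu=\delta_0$ gives the model of Guo et al., except that we have no deterministic epoch at time $0$.

**Assumption 1** (regularity $\beta\in\{0,1\}$). The rewards and transitions are Borel measurable in time. If $\beta=1$, they also satisfy
$$|r_u(z)-r_{u'}(z)|\le L|u-u'|,\qquad \|P_u(\cdot\mid z)-P_{u'}(\cdot\mid z)\|_1\le L|u-u'|$$
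for some $L>0$. If $\beta=0$, nothing more is assumed, and we set $L=1$.

**Bellman Equations.** Let $\mathcal Y\subset\mathbb R^{1+S}$ be the product of $[0,1]$ and the probability simplex on the states. A *model* is a Borel function $g(h,z)\in\mathcal Y$, with reward coordinate $g_0$ and transition coordinates $g_{x'}$. Put
$$f^\star(u,z)=\big(r_u(z),P_u(\cdot\mid z)\big),\qquad (\mathsf Kf)(h)=\int f(h+s)\,\mu(ds),\qquad g^\star=\mathsf Kf^\star .$$
Let $Y_n\in\mathcal Y$ consist of the $n$-th reward and the indicator vector of $x_{n+1}$. Its conditional mean is $g^\star(h_n,z_n)$ before $D_n$ is drawn, and $f^\star(u_n,z_n)$ after.

A policy is a Borel map $\pi(n,h,x)$ to actions. In a model $g$,
$$Q^\pi_{n,h}(z)=g_0(h,z)+\sum_{x'}g_{x'}(h,z)\int_0^\infty\lambda e^{-\lambda\tau}\,V^\pi_{n+1,h+\Delta+\tau}(x')\,d\tau .$$
Here $V^\pi_{n,h}(x)=Q^\pi_{n,h}(x,\pi(n,h,x))$ within the episode, and $V^\pi_{n,h}=0$ beyond it. Let $V_g^\pi=\mathbb E V^\pi_{1,h_1}(x_1)$ and $V^\star=\max_\pi V^\pi_{g^\star}$.

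The learner chooses $\pi_t$ from the earlier episodes, and its regret is
$$R_T=\sum_{t=1}^T\big(V^\star-V^{\pi_t}_{g^\star}\big).$$
The benchmark faces the same latency as the learner. We write $\mathfrak R_T^{\rm hid}$ and $\mathfrak R_T^{\rm st}$ for the minimax values of $\mathbb E R_T$ under the two kinds of feedback.

**The Large Spectrum.** Define
$$\psi(\xi)=\frac{\hat\mu(\xi)}{(1-i\xi)^\beta},\qquad E_\epsilon=\{\xi\in\mathbb R:|\psi(\xi)|\ge\epsilon\}.$$
The Lipschitz assumption enters $\psi$ just as an additional $\mathrm{Exp}(1)$ latency would. The effective dimensions and critical radii are
$$d^{\rm hid}(\epsilon)=\int_{E_\epsilon}d\xi,\qquad d^{\rm st}(\epsilon)=\int_{E_\epsilon}|\hat\mu(\xi)|^2\,d\xi,\qquad \epsilon_T^\bullet=\inf\{\epsilon>0:d^\bullet(\epsilon)\le T\epsilon^2\},$$
where $\bullet\in\{\mathrm{hid},\mathrm{st}\}$. Since $|\psi|\le|\hat\mu|\le1$ everywhere and $|\psi|>1/2$ on $[-\frac12,\frac12]$,
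$$\frac1{2\sqrt T}\le\epsilon_T^{\rm st}\le\epsilon_T^{\rm hid}\le1. \tag{1}$$

## 3 Main Algorithms and Results

Both algorithms are optimistic in the manner of UCRL (Jaksch et al., 2010). Each uses $\epsilon=2\epsilon_T^\bullet$, so that $\max\{1,d^\bullet(\epsilon)\}\le T\epsilon^2$.

Let $\ell=\log(e+1/\epsilon)$. We write $X\lesssim Y$ if $X\le CY$ with $C$ polynomial in $S,A,H,\lambda,1/\lambda,L$ and $\ell$. By (1), $\ell=O(\log T)$. The two constructions share three steps.

**Step 1. Truncating the episode.** Retain only the epochs with $n\le J$ and $h_n\le M$, where:

- in the fixed-jump setting, $J=H$ and $M=\lceil H+2(2H+\ell)/\lambda\rceil$;
- in the fixed-time setting, $J=\lceil2\lambda H+\ell\rceil$ and $M=\lceil H\rceil$.

Exponential moments bound the expected number of discarded epochs by $H2^He^{-2H-\ell}$ and $e^{2\lambda H-J}$, respectively. Both are at most $\epsilon$. The algorithms use only retained epochs, and $\bar V_g^\pi$ denotes the value collected at them.

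**Step 2. Discarding weak frequencies.** The operator $\mathsf K$ multiplies $e^{i\xi u}$ by $\hat\mu(\xi)$, and we keep only the frequencies in $E_\epsilon$. To localize, let $f$ be a coordinate of $f^\star(\cdot,z)$ and let $I=[b,b']\subset[0,\infty)$ have length at least $1$. Define $f_I=f$ on $I$,
$$f_I(b-s)=(1-s)f(b+s),\qquad f_I(b'+s)=(1-s)f(b'-s)\qquad(0<s\le1),$$
and $f_I=0$ elsewhere. Then $|f_I|\le1$ and $\mathsf Kf_I=\mathsf Kf$ on $[b,b'-1]$. If $\beta=1$, then $f_I$ is $(L+1)$-Lipschitz on $\mathbb R$.

**Step 3. Using the Poisson clock.** The error from Step 2 is small only on average over time. This suffices because no policy can concentrate its epochs where the error is large.

Precisely, let $w^\pi(\cdot,z)$ be the density of the expected number of retained epochs at which $\pi$ plays $z$ in the true model. The epochs are a subset of the Poisson points, so $w^\pi\le\lambda$. Put $w_t=w^{\pi_t}$. For functions of $(h,z)$, a bare integral sign means $\sum_z\int_0^Mdh$.

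**Lemma 1.** *Suppose $(g_t,\pi_t)$ maximizes $\bar V_g^\pi$ over all policies and all $g$ in a set $\mathcal C_t$ of models. Then*
$$V^\star-V_{g^\star}^{\pi_t}\le\epsilon+J\lambda\inf_{g\in\mathcal C_t}\int\|g-g^\star\|_1+J\int w_t\|g_t-g^\star\|_1 .$$

*Proof.* Truncated values lie in $[0,J]$. Subtracting the Bellman equations of $g$ and $g^\star$ and unrolling under $g^\star$ gives
$$|\bar V_g^\pi-\bar V_{g^\star}^\pi|\le J\int w^\pi\|g-g^\star\|_1 .$$
Apply this to an optimal policy $\pi^\star$ with any $g\in\mathcal C_t$, and to $\pi_t$ with $g_t$. The claim follows from $V^\star\le\bar V^{\pi^\star}_{g^\star}+\epsilon$, $\bar V_g^{\pi^\star}\le\bar V_{g_t}^{\pi_t}$ and $\bar V^{\pi_t}_{g^\star}\le V^{\pi_t}_{g^\star}$. ∎

### 3.1 UCRL with Hidden Landing Times

Time bins retain a whole band of low frequencies. The set $E_\epsilon$ may be sparse and spread out, and the next lemma pays only for its measure.

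**Lemma 2.** *There are a number $\eta\lesssim\epsilon$ and a finite set $\mathcal G$ of models, with $\log|\mathcal G|\lesssim d^{\rm hid}(\epsilon)$, such that every $g^\star$ allowed by Assumption 1 satisfies $\int\|g^\circ-g^\star\|_2^2\le\eta^2$ for some $g^\circ\in\mathcal G$.*

**Algorithm 1.** Set $\iota=24J(\ell+\log(2|\mathcal G|))$ and $\rho=\frac32\lambda T\eta^2+2\iota$. In episode $t$:

1. For $g\in\mathcal G$, let $\mathcal L_t(g)$ be the sum of $\|g(h,z)-Y\|_2^2$ over the epochs of earlier episodes.
2. Let $\mathcal C_t=\{g\in\mathcal G:\mathcal L_t(g)\le\min_{\mathcal G}\mathcal L_t+\rho\}$.
3. Play the optimistic policy of Lemma 1.

**Theorem 1 (Hidden landing times).** *For every law $\mu$ on $[0,1]$ and each $\beta\in\{0,1\}$, Algorithm 1 satisfies*
$$\mathbb E R_T\lesssim T\epsilon_T^{\rm hid}.$$

Appendix B contains the proofs.

### 3.2 UCRL with Time Stamps

Without stamps, the data show frequency $\xi$ damped by the factor $\hat\mu(\xi)$. With stamps, the learner can estimate the undamped coefficient and multiply by $\hat\mu(\xi)$ afterwards, which damps the noise too. The difficulty is that its own policy determines where it gets samples. We handle this under the following condition.

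**Assumption 2.** For some $p>0$, $\mu\ge p\cdot\mathrm{Unif}[0,1]$.

The remaining mass is arbitrary and may be singular. Let $\varrho=d\,\mathrm{Unif}[0,1]/d\mu\le1/p$. In this subsection and Appendix C, $\lesssim$ also hides powers of $1/p$ and $\log T$.

**Kernel.** The set $E_\epsilon$ is symmetric and has measure at most $d^{\rm st}(\epsilon)/\epsilon^2\le T$. Hence
$$\kappa(s)=\frac1{2\pi}\int_{E_\epsilon}\hat\mu(\xi)e^{-i\xi s}\,d\xi$$
is real and continuous, with $\|\kappa\|_2^2\le T\epsilon^2$. For $u\in I=[b,b']$ put
$$\kappa_{I,h}(u)=\kappa(u-h)+(1-u+b)_+\,\kappa(2b-u-h)+(1-b'+u)_+\,\kappa(2b'-u-h).$$
A change of variables gives
$$\int_I\kappa_{I,h}(u)f(u)\,du=\int_{\mathbb R}\kappa(s)f_I(h+s)\,ds,\qquad\|\kappa_{I,h}\|_{L^2(I)}\le3\|\kappa\|_2. \tag{2}$$

**Sample counts.** Fix $z$ and a window $[j,j+1]$ with integer $j<M$. Equip the window with the grid of mesh $1/T$. A *visit* is an epoch of an earlier episode at which $z$ was played.

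For $k=1,2,4,\dots$, let $b_k$ be the least grid point such that $[j,b_k]$ contains at least $k$ visits. Let $c_k$ be the greatest grid point such that $[c_k,j+1]$ does. If the window has fewer than $k$ visits, set $b_k=j+1$ and $c_k=j$.

For $h\in[j,j+1)$, let $N_t(h,z)$ be the largest such $k$ with $b_k\le h\le c_k$, or $0$ if there is none.

**Estimator.** Suppose $k=N_t(h,z)\ge1$. Split $I=[b_k,c_k+1]$ into $I^-=[b_k,j+1]$ and $I^+=(j+1,c_k+1]$. Let $\mathcal D^-$ and $\mathcal D^+$ be the first $k$ visits, in order of collection, to $[j,b_k]$ and $[c_k,j+1]$, respectively. A visit in $\mathcal D^\pm$ can land anywhere in $I^\pm$.

With $v=9T\epsilon^2/p$, define
$$\tilde g_t(h,z)=\sum_\pm\frac1k\sum_{i\in\mathcal D^\pm}\operatorname{clip}_{\sqrt{vk}}\Big(\varrho(D_i)\,\kappa_{I,h}(u_i)\,\mathbf 1\{u_i\in I^\pm\}\,Y_i\Big), \tag{3}$$
where $\operatorname{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$. If $N_t(h,z)=0$, set $\tilde g_t(h,z)=0$.

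**Algorithm 2.** In episode $t$:

1. Let $\hat g_t(h,z)$ be the Euclidean projection of $\tilde g_t(h,z)$ onto $\mathcal Y$.
2. Set $B_t(h,z)=2(S+1)(4\log T+2)\sqrt{v/\max\{1,N_t(h,z)\}}$.
3. Let $\mathcal C_t$ consist of the models with $\|g-\hat g_t\|_1\le B_t$ for all $z$ and $h<M$.
4. Play the optimistic policy of Lemma 1, found by backward induction on $n$.

**Theorem 2 (Time stamps).** *Under Assumption 2, for each $\beta\in\{0,1\}$, Algorithm 2 satisfies*
$$\mathbb E R_T\lesssim T\epsilon_T^{\rm st}.$$

The proof is in Appendix C.

### 3.3 Lower Bound for Every Latency Law

**Theorem 3 (Lower bound).** *There is $c>0$, depending only on $H,\lambda,L$, such that for every law $\mu$ on $[0,1]$, each $\beta\in\{0,1\}$ and both kinds of feedback,*
$$\mathfrak R_T^\bullet\ge\frac{c\,T\epsilon_T^\bullet}{\sqrt{\log(e/\epsilon_T^\bullet)}} .$$

Thus $\mathfrak R_T^{\rm hid}=\widetilde\Theta(T\epsilon_T^{\rm hid})$ for every law, and $\mathfrak R_T^{\rm st}=\widetilde\Theta(T\epsilon_T^{\rm st})$ under Assumption 2.

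Guo et al. place random signs on time bins. The proof in Appendix D places them on frequencies in $E_\epsilon$. These frequencies can be arbitrarily high, so we clip the resulting trigonometric sum and show that clipping reveals little extra information.

### 3.4 Smoothness vs. Latency

**Corollary 1 (When smoothness can be dropped).** *Let $\beta=0$, with either kind of feedback. If $\hat\mu(\xi)\to0$ as $|\xi|\to\infty$, the minimax regret is $o(T)$. Otherwise it is $\Theta(T)$.*

*Proof.* In the first case every $E_\epsilon$ is bounded, so $\epsilon_T^{\rm hid}\to0$. The logarithms in Theorem 1 are powers of $\log(e+1/\epsilon)$, so $\mathfrak R_T^{\rm st}\le\mathfrak R_T^{\rm hid}=o(T)$.

Otherwise let $\limsup_{|\xi|\to\infty}|\hat\mu(\xi)|=2\epsilon_0>0$. Since $\hat\mu$ is $1$-Lipschitz, $E_{\epsilon_0}$ has infinite measure. Hence $\epsilon_T^{\rm st}\ge\epsilon_0$ for all $T$, and Theorem 3 applies. ∎

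Laws with $\hat\mu\to0$ are called Rajchman measures. For $0<\vartheta<\frac12$, consider the Cantor law of $(1-\vartheta)\sum_{i\ge0}X_i\vartheta^i$, where the $X_i$ are independent fair bits. By theorems of Erdős (1939) and Salem (1963), it is Rajchman exactly when $1/\vartheta$ is not a Pisot number. A Pisot number is an algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. The number $3$ is Pisot and $10/3$ is not, which gives the example in the introduction.

**Corollary 2 (The regret exponent).** *Let $q=\inf\{q'>0:\psi\in L^{q'}(\mathbb R)\}\in[0,\infty]$. Then*
$$\limsup_{T\to\infty}\frac{\log\mathfrak R_T^{\rm hid}}{\log T}=1-\frac1{q+2}.$$
*If $\beta=1$ and, for some $s>0$, $\mu(I)\le C|I|^s$ for all intervals $I$, this exponent is at most $\frac{4+s}{6+2s}<\frac23$.*

The constants in Theorems 1 and 3 are uniform in $\mu$, so they also describe small latencies. For $\mu=\mathrm{Unif}[0,\gamma]$ and $\beta=1$,
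$$\mathfrak R_T^{\rm hid}=\widetilde\Theta\big(\min\{T^{2/3},\gamma^{-1/5}T^{3/5}\}\big). \tag{4}$$
Latency therefore starts to reduce regret when its spread exceeds $T^{-1/3}$, the bin width used by Guo et al. Appendix E proves Corollary 2, equation (4) and the table.

### 3.5 Lower Bound without a Uniform Component

**Theorem 4.** *Let $\beta=0$. There is a law with a square-integrable density, and hence with $T\epsilon_T^{\rm st}=\Theta(\sqrt T)$, for which $\mathfrak R_T^{\rm st}\ge T^{2/3-o(1)}$ along a sequence $T\to\infty$.*

So Theorem 2 is false without Assumption 2. The construction is in Appendix F.

## 4 Conclusion

With hidden landing times, the modulus of the latency's characteristic function determines the minimax regret up to logarithmic factors. It also decides, with or without stamps, whether any smoothness in time is needed.

Several questions remain. For stamped feedback without Assumption 2, our general bounds only place the regret between $T\epsilon_T^{\rm st}$ and $T\epsilon_T^{\rm hid}$, up to logarithms. The dependence on $S$, $A$ and $H$ is polynomial but has not been optimized. Both algorithms use knowledge of $\mu$, and Algorithm 1 searches an exponentially large set.

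## Appendix A: Related Work

**Continuous-time RL and delays.** The closest work is Guo et al. (2026). Since $\mathsf K$ preserves Lipschitz continuity, their approach gives $\widetilde O(T^{2/3})$ for every latency when $\beta=1$. Corollary 2 improves the exponent whenever the latency has a Hölder continuous distribution function. Gao and Zhou (2022) obtain $\sqrt T$ regret for time-homogeneous models. Work on random delays, such as Bouteiller et al. (2021), concerns acting on stale information.

**Nonparametric bandits and MDPs.** For contextual bandits of Hölder smoothness $s$ in one dimension, the exponent $(s+1)/(2s+1)$ is known (Rigollet and Zeevi, 2010; Hu et al., 2019). The hidden power-law entries of our table agree with it at $s=\alpha+\beta$. Maran et al. (2024) study smooth MDPs. Our results also cover laws whose spectrum has no regular decay.

Regret bounds through metric entropy appear in Foster and Rakhlin (2020), and critical radii in Yang and Barron (1999). Given Lemma 2, our proof of Theorem 1 combines least-squares confidence sets (Russo and Van Roy, 2013) with the coverability argument of Xie et al. (2023). Theorem 3 uses Assouad's method with random Fourier coefficients, as in the theory of estimation over ellipsoids (Pinsker, 1980).

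**Smoothing and side information.** Statistically, latency is a Berkson (1950) error. Delaigle et al. (2007) showed that exact training covariates can give parametric rates for prediction from noisy ones. This is an offline precursor of the gain from stamps. Krishnamurthy et al. (2020) remove continuity assumptions by smoothing actions. Balseiro et al. (2019) and Han et al. (2020) share observations across contexts.

The clipping in (3) is a standard robust-mean device (Bubeck et al., 2013). Lemma 4 is a one-dimensional relative of the surprise bound of Block et al. (2024). We know of no earlier characterization of regret by the latency law.

## Appendix B: Proofs for Hidden Landing Times (Theorem 1)

**Proof of Lemma 2.** Let $M'=M+3$. Averaged over shifts, a coset of $(2\pi/M')\mathbb Z$ has $M'd^{\rm hid}(\epsilon)/(2\pi)$ points in $E_\epsilon$. Choose a coset $\Xi$ whose number $d$ of such points is at most this average. The functions $e^{i\xi u}$, $\xi\in\Xi$, form an orthogonal basis of $L^2[-1,M+2]$.

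Let $f$ be a coordinate of $f^\star(\cdot,z)$, take $I=[0,M+1]$, and expand $f_I=\sum_\xi c_\xi e^{i\xi u}$. Apply Parseval's identity to $f_I$, and also to $f_I'$ if $\beta=1$. There are no boundary terms because $f_I$ vanishes at both ends. This gives
$$\sum_\xi|c_\xi|^2(1+\xi^2)^\beta\le(L+2)^2 .$$

By Minkowski's inequality, $\mathsf K$ is a contraction from $L^2[-1,M+2]$ to $L^2[0,M]$. So $\mathsf Kf=\sum_\xi c_\xi\hat\mu(\xi)e^{i\xi h}$ in $L^2[0,M]$.

Put $R=(L+2)\sqrt{M'}$. The terms with $\xi\notin E_\epsilon$ have total norm at most $R\epsilon$. The sum of the others lies in a ball of radius $R$ in a fixed space of real dimension $2d$. Hence $(1+2/\epsilon)^{2d}$ balls of radius $2R\epsilon$ cover all possible $\mathsf Kf$.

Take products of these balls over the $SA(S+1)$ coordinates. From each product that contains an admissible $g^\star$, keep one. The resulting set $\mathcal G$ works with $\eta^2=16SA(S+1)R^2\epsilon^2$. ∎

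**Proof of Theorem 1.** Let $X_t(g)$ be the sum, over the retained epochs of episode $t$, of
$$\|g-Y\|_2^2-\|g^\star-Y\|_2^2=\langle g-g^\star,\;g+g^\star-2Y\rangle .$$
Write $\mathbb E_t$ for expectation given the earlier episodes. The set $\mathcal Y$ has squared diameter at most $3$, so
$$|X_t(g)|\le3J,\qquad\bar X_t(g):=\mathbb E_tX_t(g)=\int w_t\|g-g^\star\|_2^2,\qquad\mathbb E_tX_t(g)^2\le12J\bar X_t(g).$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E_t\exp\Big(\pm\frac{X_t(g)}{24J}\Big)\le\exp\Big(\frac{(\pm1+\frac12)\bar X_t(g)}{24J}\Big).$$
By Ville's inequality and a union bound, with probability at least $1-e^{-\ell}$, all $t$ and all $g\in\mathcal G$ satisfy
$$\tfrac12\sum_{s<t}\bar X_s(g)-\iota\le\mathcal L_t(g)-\mathcal L_t(g^\star)\le\tfrac32\sum_{s<t}\bar X_s(g)+\iota. \tag{5}$$
The failure event contributes $\lesssim T\epsilon$ to the expected regret, so assume (5).

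Since $\bar X_s(g^\circ)\le\lambda\eta^2$, we have $\mathcal L_t(g^\circ)-\mathcal L_t(g^\star)\le\rho-\iota$. Also $\min_{\mathcal G}\mathcal L_t-\mathcal L_t(g^\star)\ge-\iota$. Hence $g^\circ\in\mathcal C_t$, and the infimum in Lemma 1 is $\lesssim\epsilon$.

Next, $\mathcal L_t(g_t)\le\mathcal L_t(g^\circ)+\rho$. So (5) gives
$$\sum_{s<t}\bar X_s(g_t)\le4\rho\lesssim T\epsilon^2 .$$
Put $W_t=\lambda T\epsilon^2+\sum_{s<t}w_s$. Then $\int W_t\|g_t-g^\star\|_2^2\lesssim T\epsilon^2$. Since $w_t\le\lambda\le W_t$, we have pointwise
$$\sum_t\frac{w_t^2}{W_t}\le2\lambda\sum_t\log\frac{W_{t+1}}{W_t}\le2\lambda\log(1+\epsilon^{-2}).$$
By Cauchy–Schwarz,
$$\sum_t\int w_t\|g_t-g^\star\|_2\le\Big(\sum_t\int\frac{w_t^2}{W_t}\Big)^{1/2}\Big(\sum_t\int W_t\|g_t-g^\star\|_2^2\Big)^{1/2}\lesssim T\epsilon .$$
Summing Lemma 1 over $t$ completes the proof. ∎

## Appendix C: Proofs for Time Stamps (Theorem 2)

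Let $e_t=(\|\hat g_t-g^\star\|_1-B_t)_+$ be the amount by which the confidence set misses the true model.

**Lemma 3.** *For every $t$, $\mathbb E\int e_t\lesssim\epsilon$.*

*Proof.* We always have $e_t\le3$. Where $N_t=0$ we have $B_t\ge3$, so $e_t=0$ there.

*Noise.* Fix $z$, a window, grid points $b\le c$, a time $h\in[b,c]$ and a power of two $k\le JT$. Fix also a side $\pm$ and a coordinate $f$ of $f^\star(\cdot,z)$. Define $I$, $I^\pm$ and $\mathcal D^\pm$ from these deterministic choices.

Whether an epoch belongs to $\mathcal D^\pm$ is decided before its latency is drawn. If it does, then $I^\pm\subset[h_i,h_i+1]$. So, given the past and $(h_i,z_i)$, the unclipped summand $X_i$ in (3) has mean
$$m^\pm=\int_{I^\pm}\kappa_{I,h}(u)f(u)\,du$$
and second moment at most $9\|\kappa\|_2^2/p\le v$.

Let $\tau=\sqrt{vk}$ and $\bar X_i=\operatorname{clip}_\tau X_i$, and let $\bar m_i$ be the conditional mean of $\bar X_i$. Since $|X_i-\bar X_i|\le X_i^2/\tau$, we have $|\bar m_i-m^\pm|\le\sqrt{v/k}$.

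By $e^y\le1+y+y^2$, both $\exp((\bar X_i-\bar m_i)/\tau)$ and its reciprocal have conditional mean at most $e^{1/k}$. Apply Ville's inequality along the sequence of all epochs. Except with probability $2T^{-4}$, if $k$ visits are ever collected, then
$$\Big|\frac1k\sum_{i\in\mathcal D^\pm}\bar X_i-m^\pm\Big|\le(4\log T+2)\sqrt{v/k}. \tag{6}$$

For fixed $(h,z)$, take a union bound over $b$, $c$, $k$, the side and the coordinate. The total failure probability is $\lesssim1/T$. By Fubini's theorem, failures contribute $\lesssim1/T\le\epsilon$ to $\mathbb E\int e_t$. No union bound over $h$ is needed.

*Bias.* By (2), for $h\in[b,c]$,
$$m^-+m^+-\mathsf Kf(h)=\int_{\mathbb R}\kappa(s)f_I(h+s)\,ds-\mathsf Kf_I(h).$$
The right side is obtained from $f_I$ by the Fourier multiplier $-\hat\mu\mathbf 1_{\mathbb R\setminus E_\epsilon}$. This has modulus at most $\epsilon(1+\xi^2)^{\beta/2}$. The support of $f_I$ has length at most $4$. Plancherel's theorem therefore bounds the $L^2[b,c]$ norm of the bias by $2(L+2)\epsilon$, for every $b$ and $c$.

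Projection onto $\mathcal Y$ does not increase Euclidean distance to $g^\star$. So wherever the bounds (6) hold, $e_t$ is at most $\sqrt{S+1}$ times the Euclidean norm of the bias vector. In episode $t$, each window and pair uses at most $1+\log_2(JT)$ intervals $[b_k,c_k]$. Summing the bias bounds over these intervals proves the lemma. ∎

The usual pigeonhole argument does not bound the sum of the radii $B_t$. A visit helps a given time on only one side, and the learner may keep moving into times that lack earlier or later visits. The bounded density of the epochs limits how often this happens.

**Lemma 4.** *Fix $z$, a window and a power of two $k\le2JT$. Over all episodes, the expected number of retained epochs $h$ in the window at which $z$ is played and $N_t(h,z)<k$ is $\lesssim\sqrt{kT}$.*

*Proof.* Such an epoch has $h<b_k$ or $h>c_k$. The two cases are symmetric, so we count the first. Cut the window into $K=\lceil\sqrt{T/k}\rceil$ equal cells.

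The interval $[b_k-1/T-1/K,\,b_k)$ is determined before the episode begins. Over all episodes, these intervals receive at most $\lambda(1+T/K)$ epochs in expectation.

Every other counted epoch lies in a cell contained in $[j,b_k-1/T]$. By the definition of $b_k$, that cell held fewer than $k$ visits when the episode began. An episode adds at most $J$ visits, so each cell accounts for at most $k+J$ such epochs.

The total is at most $\lambda(1+T/K)+K(k+J)\lesssim\sqrt{kT}$. ∎

**Proof of Theorem 2.** Moving $g^\star$ pointwise along the segment toward $\hat g_t$ gives a member of $\mathcal C_t$ at distance $e_t$. Also $\|g_t-g^\star\|_1\le2B_t+e_t$. Lemmas 1 and 3 therefore give
$$\mathbb E R_T\lesssim T\epsilon+\mathbb E\sum_t\int w_tB_t .$$
With $k$ ranging over the powers of two up to $2JT$,
$$\max\{1,N_t\}^{-1/2}\le\sum_k\sqrt{2/k}\;\mathbf 1\{N_t<k\}.$$
Lemma 4 now gives $\mathbb E\sum_t\int w_tB_t\lesssim\sqrt{vT}\lesssim T\epsilon$. ∎

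## Appendix D: Lower Bound Construction (Theorem 3)

Let $\omega(\xi)=1$ for hidden feedback and $\omega(\xi)=|\hat\mu(\xi)|^2$ for stamped feedback. In this appendix $\epsilon=\epsilon_T^\bullet/2$, so that $\int_{E_\epsilon}\omega(\xi)\,d\xi>T\epsilon^2$.

Put $h_0=\min\{1,H\}$. By averaging over shifts, some coset of $(2\pi/h_0)\mathbb Z$ contains a finite set $\Xi\subset E_\epsilon$ with
$$\Omega:=\sum_{\xi\in\Xi}\omega(\xi)\ge\frac{h_0T\epsilon^2}{2\pi}. \tag{7}$$
The functions $e^{i\xi h}$, $\xi\in\Xi$, are orthogonal on $[0,h_0]$.

**Hard family.** For a constant $c_0\le1/4$ chosen below, set
$$\sigma=\frac{c_0}{\sqrt{\log(e/\epsilon)}},\qquad\zeta_\xi=\sigma\epsilon\sqrt{\omega(\xi)/\Omega}.$$
Then $\sum_\xi\zeta_\xi^2=\sigma^2\epsilon^2$. Let the real and imaginary parts of $\theta_\xi$, $\xi\in\Xi$, be independent uniform signs.

Let $\mathsf W$ be the identity if $\beta=0$, and let $\mathsf W\phi(u)=\int_0^\infty e^{-s}\phi(u+s)\,ds$ if $\beta=1$. Then $\mathsf{KW}$ multiplies $e^{i\xi u}$ by $\psi(\xi)$. Define
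$$F_\theta(u)=\operatorname{Re}\sum_{\xi\in\Xi}\frac{\theta_\xi\zeta_\xi}{\psi(\xi)}e^{i\xi u},\qquad f_\theta=\mathsf W\operatorname{clip}_1F_\theta,\qquad G_\theta=\mathsf Kf_\theta .$$
We have $|f_\theta|\le1$. If $\beta=1$, the identity $(\mathsf W\phi)'=\mathsf W\phi-\phi$ shows that $f_\theta$ is $2$-Lipschitz.

The state never changes and rewards are Bernoulli. With $\chi=\min\{1,L\}/4$, action $1$ has mean $\frac12+\chi f_\theta(u)$. Every other action has mean $\frac12-\chi f_\theta(u)$. Assumption 1 holds for every $\theta$.

Let $s_t(h)=1$ if $\pi_t(1,h,x_1)=1$, and $s_t(h)=-1$ otherwise. Each epoch contributes nonnegative regret, and the first epoch has density at least $\lambda e^{-\lambda}$ on $[0,h_0]$. Hence
$$V^\star-V^{\pi_t}_{g^\star}\ge\chi\lambda e^{-\lambda}\int_0^{h_0}\big(|G_\theta|-s_tG_\theta\big)\,dh. \tag{8}$$

**The effect of clipping.** For each $u$, $F_\theta(u)$ is a Rademacher sum of variance $\sum_\xi\zeta_\xi^2/|\psi(\xi)|^2\le\sigma^2$. Hoeffding's inequality gives
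$$\mathbb P(|F_\theta(u)|>1)\le2e^{-1/(2\sigma^2)}\le\epsilon^2/64. \tag{9}$$
Let $O_\theta=F_\theta-\operatorname{clip}_1F_\theta$. By (9) and Cauchy–Schwarz, $\mathbb E|O_\theta(u)|\le\sigma\epsilon/8$. We can write
$$G_\theta=G_\theta^0-\mathsf{KW}O_\theta,\qquad G_\theta^0(h)=\operatorname{Re}\sum_\xi\theta_\xi\zeta_\xi e^{i\xi h}.$$
Here $G_\theta^0(h)$ is a Rademacher sum of variance exactly $\sigma^2\epsilon^2$, and $\mathsf{KW}$ is an average of translations. By Khintchine's inequality and the bound on $O_\theta$, for every $h$,
$$\mathbb E|G_\theta^0(h)|\ge\sigma\epsilon/2,\qquad\mathbb E|G_\theta(h)-G_\theta^0(h)|\le\sigma\epsilon/8. \tag{10}$$

**Indistinguishability.** Let $\theta'$ be $\theta$ with one specified sign flipped, at frequency $\xi$. Then $|F_\theta-F_{\theta'}|\le2\zeta_\xi/\epsilon$. The map $y\mapsto y-\operatorname{clip}_1y$ is $1$-Lipschitz and vanishes on $[-1,1]$. So (9) gives
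$$\mathbb E|O_\theta(u)-O_{\theta'}(u)|^2\le\frac{4\zeta_\xi^2}{\epsilon^2}\cdot\frac{2\epsilon^2}{64}\le\zeta_\xi^2 .$$
By Jensen's inequality, the same bound holds after applying $\mathsf W$ or $\mathsf{KW}$.

The flip changes $\mathsf{KW}F_\theta$ by at most $2\zeta_\xi$, and $\mathsf WF_\theta$ by at most $2\zeta_\xi/|\hat\mu(\xi)|$. Therefore, for all $h$ and $u$,
$$\mathbb E|G_\theta(h)-G_{\theta'}(h)|^2\le9\zeta_\xi^2,\qquad\mathbb E|f_\theta(u)-f_{\theta'}(u)|^2\le\frac{9\zeta_\xi^2}{|\hat\mu(\xi)|^2}.$$
The first quantity governs a reward under hidden feedback, and the second under stamped feedback. In either case the relevant bound is $9\zeta_\xi^2/\omega(\xi)=9\sigma^2\epsilon^2/\Omega$, whichever action is played.

For Bernoulli means in $[\frac14,\frac34]$, the divergence is at most $16/3$ times the squared difference. The law of the epochs and landing times depends on neither $\theta$ nor the actions. Let $\bar n\le\max\{H,\lambda H\}$ be the expected number of epochs per episode, and let $\mathbb P_\theta$ be the law of the whole interaction. The chain rule and (7) give
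$$\mathbb E\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le\frac{16}3\chi^2\,\bar nT\,\frac{9\sigma^2\epsilon^2}\Omega\le\frac{6\pi\bar nc_0^2}{h_0}.$$
Choose $c_0$, depending only on $H$ and $\lambda$, so that Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/128$.

**From testing to regret.** Let $\mathcal F_t$ be the information used to choose $\pi_t$, including the learner's randomness. Let $\varsigma$ be any one of the signs. Conditioning also on the other signs gives
$$\mathbb E\big(\mathbb E[\varsigma\mid\mathcal F_t]\big)^2\le\mathbb E\big|\mathbb E[\varsigma\mid\mathcal F_t]\big|\le\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac1{128}.$$
Thus $\mathbb E|\mathbb E[\theta_\xi\mid\mathcal F_t]|^2\le1/64$. The function $s_t$ is $\mathcal F_t$-measurable. By Cauchy–Schwarz and orthogonality,
$$\mathbb E\int_0^{h_0}s_tG_\theta^0\,dh\le h_0\Big(\sum_\xi\zeta_\xi^2\,\mathbb E\big|\mathbb E[\theta_\xi\mid\mathcal F_t]\big|^2\Big)^{1/2}\le\frac{h_0\sigma\epsilon}8 .$$
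Together with (10), this shows that the integral in (8) has expectation at least
$$h_0\sigma\epsilon\Big(\frac12-\frac18-\frac28\Big)=\frac{h_0\sigma\epsilon}8 .$$
Summing over $t$ proves the bound on average over $\theta$, and hence for some $\theta$. ∎

## Appendix E: Exponents and Examples

**Proof of Corollary 2.** If $q'>q$, Markov's inequality gives $d^{\rm hid}(\epsilon)=O(\epsilon^{-q'})$. Hence $\epsilon_T^{\rm hid}=O(T^{-1/(q'+2)})$.

If $0<q'<q$, then $d^{\rm hid}(\epsilon)>\epsilon^{-q'}$ along a sequence $\epsilon\to0$. Otherwise the layer-cake formula would put $\psi$ in every $L^{q''}$ with $q''>q'$. Along this sequence, $T=\lfloor\epsilon^{-q'-2}\rfloor$ gives $\epsilon_T^{\rm hid}\ge\epsilon$. Theorems 1 and 3, with (1) when $q=0$, yield the exponent.

Now suppose $\mu(I)\le C|I|^s$. With $D'$ an independent copy of $D$,
$$\int_{\mathbb R}|\hat\mu(\xi)|^2e^{-\xi^2/(2R^2)}\,d\xi=\sqrt{2\pi}\,R\;\mathbb E e^{-R^2(D-D')^2/2}=O(R^{1-s}).$$
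For $\beta=1$ and $q'\le2$, Hölder's inequality gives
$$\int_{R\le|\xi|\le2R}|\psi|^{q'}\,d\xi=O\big(R^{1-q'-q's/2}\big).$$
Summing over dyadic $R$ shows that $q\le2/(2+s)$. ∎

**Atoms.** If $\mu$ has an atom, Wiener's lemma says that the average of $|\hat\mu|^2$ over $[-R,R]$ has a positive limit. So $|\hat\mu|$ exceeds a positive constant on a fixed proportion of $[-R,R]$ for all large $R$. For $\beta=0$, Corollary 1 gives linear regret. For $\beta=1$, taking $R$ to be a small multiple of $1/\epsilon$ gives $c/\epsilon\le d^{\rm st}(\epsilon)\le d^{\rm hid}(\epsilon)\le2/\epsilon$. Both radii are then of order $T^{-1/3}$.

**Power laws.** For $\alpha<1$ we have $|\hat\mu(\xi)|=\Gamma(1+\alpha)|\xi|^{-\alpha}+O(1/|\xi|)$. For the uniform law, which is the case $\alpha=1$, we have $|\hat\mu(\xi)|=|2\sin(\xi/2)/\xi|$. In both cases $d^{\rm hid}(\epsilon)\asymp\epsilon^{-1/(\alpha+\beta)}$.

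If $\alpha<\frac12$, then $d^{\rm st}(\epsilon)\asymp\epsilon^{-(1-2\alpha)/(\alpha+\beta)}$. Otherwise $d^{\rm st}(\epsilon)=O(\log(1/\epsilon))$. Assumption 2 holds with $p=\alpha$. Solving $d^\bullet(\epsilon)=T\epsilon^2$ gives the table.

**Small latency.** For $\mathrm{Unif}[0,\gamma]$ and $\beta=1$,
$$|\psi(\xi)|=\frac{2|\sin(\gamma\xi/2)|}{\gamma|\xi|\sqrt{1+\xi^2}} .$$
Hence $d^{\rm hid}(\epsilon)\asymp\min\{1/\epsilon,(\gamma\epsilon)^{-1/2}\}$, uniformly in $\gamma\le1$ and $\epsilon\le\frac12$. This gives (4).

## Appendix F: Lower Bound without a Uniform Component (Theorem 4)

For $j\ge1$, put $l_j=4^{-j^2}$ and $I_j=[2^{-j},2^{-j}+l_j]$. Let $\mu$ spread mass $m_j$, proportional to $2^{-j^2}/j$, uniformly over $I_j$. The intervals are disjoint and $\sum_jm_j^2/l_j<\infty$, so the density is square-integrable. Also $\sum_{i>j}m_i\le m_j/4$.

Fix a large $j$ and let $T=\lfloor1/(8\lambda m_jl_j)\rfloor$. Cut $U=[2^{-j},2^{1-j})$ into cells of length $l_j$. Let $f$ equal an independent uniform sign on each cell, and $0$ outside $U$. Define rewards from $f$ as in Appendix D, and put $G=\mathsf Kf$. Then (8) holds with $G$ in place of $G_\theta$.

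Epochs are nonnegative, so an action can land in $U$ only if its latency lies in $\bigcup_{i\ge j}I_i$. This has probability at most $2m_j$. The expected number of landings in a given cell, over all episodes, is therefore at most $2\lambda Tm_jl_j\le\frac14$.

Fix $h\in[0,2^{-j-1}]$. The interval $h+I_j$ lies in $U$ and meets at most two cells. With probability at least $\frac12$, neither has received a landing before episode $t$. This event is determined by the stamps.

On this event, the signs of those cells remain independent and uniform given $\mathcal F_t$ and the other signs. One of them has weight at least $m_j/2$ in $G(h)$. All the other cells together have weight at most $\sum_{i>j}m_i$. Thus
$$\mathbb E\big[|G(h)|\,\big|\,\mathcal F_t\big]\ge m_j/2,\qquad\big|\mathbb E[G(h)\mid\mathcal F_t]\big|\le m_j/4 .$$

The integrand in (8) is nonnegative, so its expectation is at least $m_j/8$ on $[0,2^{-j-1}]$. The expected regret is therefore at least a constant times
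$$T\,2^{-j}m_j\asymp2^{2j^2-j}.$$
Since $T\asymp j\,2^{3j^2}$, this equals $T^{2/3-o(1)}$. ∎
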